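# Learning Many Ground Truth Rankings from Few Approval Votes per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a population of at most $K$ groups, each with its own ground truth ranking of $m$ alternatives. Every agent submits $d$ noisy approval votes, and her group is unknown. For independent Mallows votes with a known noise parameter, we determine exactly how many ground truths can be learned, and how many can be learned efficiently. If $K<2^d$, the sample complexity is $\Theta(m\log m)$. If $2^d\le K<(d+2)!/2$, it is finite but exponential in $m$. If $K\ge (d+2)!/2$, no number of agents is enough. The middle regime is created by noise: in this range, learning from noiseless votes is impossible, while polynomially many agents suffice when the votes are very noisy. The same two thresholds apply to a single ballot with $d+1$ grades, the first under Mallows noise and the second under almost every noise model.

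## 1 Introduction

What can simple ballots reveal about a society whose members truly disagree? In the epistemic view of voting, which goes back to Condorcet [Young, 1988], there is one correct ranking of the alternatives, and votes differ only because voters make mistakes. These mistakes are usually described by the model of Mallows [1957]. A voting method is then judged by its *sample complexity*, the number of agents it needs in order to find the correct ranking [Caragiannis *et al.*, 2016].

Approval votes are much easier to cast than rankings, and they have been studied from this viewpoint too [Procaccia and Shah, 2015; Garg *et al.*, 2019]. Our starting point is the work of Caragiannis and Micha [2017]. They proved that exponentially many agents (in the number $m$ of alternatives) are needed if everybody approves the same number of alternatives, while $O(m^2\log m)$ agents suffice if this number is random.

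Their results assume a single ground truth. This is a strong assumption in their motivating application, where citizens approve public projects. Indeed, Faliszewski *et al.* [2026] find that single-component models rarely fit real participatory budgeting elections, while mixtures do. Mixtures of Mallows models can be learned from *complete rankings* [Awasthi *et al.*, 2014; Liu and Moitra, 2018; Mao and Wu, 2022]; see De *et al.* [2018] for other noise models. We are not aware of such a guarantee for approval votes.

In this paper, there are up to $K$ ground truths, and we ask each agent for $d$ approval votes whose sizes we choose. The votes are *repeated* if each comes from a fresh noisy estimate of the agent's ground truth. This also describes a household or team of $d$ like-minded voters who cast one vote each. The votes are *nested* if they all come from the same estimate, in which case they form a single ballot with $d+1$ grades. How large can $K$ be?

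Two earlier results are closest to this question. For arbitrary mixtures of $K$ distributions, $2K-1$ independent observations per agent are necessary and sufficient for identifiability [Rabani *et al.*, 2014; Vandermeulen and Scott, 2019]. For noiseless mixtures of rankings, Mao and Wu [2022] show that the right number of pairwise comparisons per agent is $\lfloor\log_2K\rfloor+1$. Ge *et al.* [2026] study related questions for voters with linear utilities.

For repeated Mallows votes, we give a complete answer. With all parameters except $m$ fixed, there are three regimes.

| Number of ground truths | Sample complexity | Theorems |
|---|---|---|
| $K<2^d$ | $\Theta(m\log m)$ | 3 and 4 |
| $2^d\le K<(d+2)!/2$ | $\exp(\Theta(m))$ | 2 and 5 |
| $K\ge(d+2)!/2$ | infinite | 1 |

So one, two, three and four votes per agent identify up to $2$, $11$, $59$ and $359$ ground truths, and do so efficiently for up to $1$, $3$, $7$ and $15$. Identifiability needs only about $\log K/\log\log K$ votes per agent, which is below the logarithmic barrier for noiseless votes. More noise helps further: when the Mallows parameter is $1-1/m$, the whole middle regime has polynomial sample complexity. In the first regime, the near-linear bound requires adaptively chosen vote sizes as soon as $K\ge2$. Without adaptivity, the sample complexity is $m^{\lfloor\log_2K\rfloor+1}$ up to a logarithmic factor, and uniformly random sizes attain it.

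For nested Mallows votes, we prove the same sharp transition at $K=2^d$. Thus, efficient learning needs exactly $\lfloor\log_2K\rfloor+2$ grades. We also show that nested votes cannot identify $(d+2)!/2$ ground truths under any noise model, and that they identify any smaller number under almost every noise model.

The negative results are in Section 3, the efficient protocols in Section 4, and the factorial threshold is attained in Section 5. Section 6 gives a consequence for Condorcet winners and lists open problems.

## 2 Preliminaries

Let $A$ be a set of $m\ge 2$ alternatives. A ranking is a bijection $\sigma:A\to[m]$, and $\mathrm{top}_k(\sigma)=\{a:\sigma(a)\le k\}$. We write $\mathrm{Sym}(I)$ for the group of permutations of a set $I$, and $\mathrm{inv}(\rho)$ for the number of inversions of $\rho$.

A *noise model* is a probability distribution $\nu$ on $\mathrm{Sym}([m])$. An agent with ground truth $\sigma$ forms the *opinion* $\pi=\rho\circ\sigma$, where $\rho\sim\nu$. This covers every model that ignores the names of the alternatives. The *Mallows model* with parameter $\phi\in(0,1)$ has
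$$\nu(\rho)=\frac{\phi^{\mathrm{inv}(\rho)}}{Z_m},\qquad Z_m=\prod_{l=1}^m\frac{1-\phi^l}{1-\phi}.$$
Here, $\mathrm{inv}(\rho)$ is the Kendall-tau distance between $\pi$ and $\sigma$.

A *$(K,\gamma)$-population*, where $0<\gamma\le1/K$, is a probability distribution $f$ on at most $K$ rankings, each of weight at least $\gamma$. Agents draw their ground truths independently from $f$. An agent receives *cutoffs* $k_1,\dots,k_d\in\{0,\dots,m\}$ and returns the votes $A_i=\mathrm{top}_{k_i}(\pi_i)$. The cutoffs $0$ and $m$ amount to skipping a vote. For repeated votes, the opinions $\pi_1,\dots,\pi_d$ are independent given her ground truth. For nested votes, they are equal.

A *protocol* knows $\nu$, $K$ and $\gamma$, and selects the cutoffs of $n$ agents, possibly at random. It is *adaptive* if the cutoffs of an agent may depend on the votes of earlier agents. It *learns* $f$ if it returns the support of $f$ exactly and every weight within $\gamma/3$. Lower bounds refer to success probability $2/3$, and upper bounds to success probability $1-\epsilon$ with $\epsilon\le1/3$.

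We use the following form of Theorem 3 of Caragiannis and Micha [2017]. Under Mallows noise, every set $S$ of size $k$ satisfies
$$\Pr[\mathrm{top}_k(\pi)=S]=\frac1{e_k}\prod_{a\in S}\phi^{\sigma(a)},\tag{1}$$
where the normalizing constant $e_k$ does not depend on $\sigma$. To see this, note that an opinion with top set $S$ disagrees with $\sigma$ on $\sum_{a\in S}\sigma(a)-\binom{k+1}2$ pairs across the cut. Summing over the orders on the two sides gives the factor $Z_kZ_{m-k}$ for every $S$. Exchanging two alternatives $a$ and $b$ in (1) yields
$$\Pr[a\notin\mathrm{top}_k(\pi),\ b\in\mathrm{top}_k(\pi)]\le\phi^{\sigma(b)-\sigma(a)}.\tag{2}$$

## 3 The Sample Complexity of Too Few Approval Votes

Our first negative result rests on the pigeonhole principle. An agent approves each alternative between $0$ and $d$ times, so she gives the same score to two of any $d+2$ alternatives.

**Theorem 1.** *Let $m\ge d+2$ and $K\ge(d+2)!/2$. No protocol learns all $(K,\gamma)$-populations, either from repeated Mallows votes or from nested votes under any noise model.*

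*Proof.* Fix a ranking and a set $B$ of $d+2$ alternatives. Let one population be uniform on the rankings obtained by even permutations of $B$, and the other on those obtained by odd permutations. Their supports are disjoint. We show that they produce the same distribution of votes for all cutoffs.

For repeated votes, (1) shows that the probability of $(A_1,\dots,A_d)$ is $\prod_a\phi^{c(a)\sigma(a)}/\prod_i e_{k_i}$, where $c(a)$ is the number of votes that contain $a$. Two alternatives of $B$ have the same value of $c$. Exchanging them is a bijection between the two supports that preserves this probability.

For nested votes, condition on $\rho$. This fixes the set of positions that $B$ occupies in the opinion, and two of these positions are separated by no cutoff. Exchanging their occupants is a bijection between the two supports that preserves the votes. ∎

Efficiency is lost much earlier. Intuitively, a Mallows vote is informative only near its cutoff, so $d$ votes rarely inspect $d+1$ distant places of the ranking. We hide a parity in these places. Constructions of this kind were used against queries on few alternatives by Liu and Moitra [2018] and Mao and Wu [2022].

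Fix a ranking and $r$ disjoint pairs of alternatives. For $x\in\{0,1\}^r$, let $\sigma_x$ be obtained by exchanging the members of each pair $j$ with $x_j=1$. The two *parity populations* are uniform on the $\sigma_x$ with $\sum_jx_j$ even and odd, respectively. Each has $2^{r-1}$ ground truths. A vote *splits* a pair if it contains exactly one of its members.

**Lemma 1.** *Fix the cutoffs of an agent. The distribution of the pairs that her votes split does not depend on $x$. The total variation distance between her votes under the two parity populations is at most the probability that every pair is split by some vote.*

*Proof.* Condition on her noise permutations. The two positions that a pair occupies in an opinion do not depend on $x$, and they determine whether the pair is split. If no vote splits pair $j$, then flipping $x_j$ changes the parity but none of the votes. ∎

**Theorem 2.** *Let $K\ge2^d$ and $\Delta=\lfloor(m-2)/d\rfloor\ge2$. With repeated or nested Mallows votes, every adaptive protocol that learns all $(K,\gamma)$-populations needs at least $\phi^{1-\Delta}/(12d^2)$ agents. With noiseless votes, no protocol learns them.*

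*Proof.* Use $d+1$ pairs, where pair $j\in\{0,\dots,d\}$ occupies positions $j\Delta+1$ and $j\Delta+2$. If an agent splits all pairs, one of her votes splits two of them. Then, for some $j<d$, this vote omits a member of pair $j$ and contains a member of pair $j+1$. By (2) and the union bound, this has probability at most $4d^2\phi^{\Delta-1}$, whatever the cutoffs are. Without noise, it has probability zero.

Using Lemma 1, couple the executions on the two parity populations one agent at a time. They differ with probability at most $4nd^2\phi^{\Delta-1}$, and never without noise. Success on both populations requires this probability to be at least $1/3$. ∎

The next bounds will show that the protocols of Section 4 have the right dependence on $m$.

**Theorem 3.** *Fix $\phi$, $d$ and $K$, and let $r=\lfloor\log_2K\rfloor+1$. With repeated or nested Mallows votes, every protocol that learns all $(K,\gamma)$-populations needs $\Omega(m\log m)$ agents. A non-adaptive one also needs $\Omega(m^r)$ agents.*

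*Proof.* Form $t=\lfloor m/2\rfloor$ pairs from the positions $2j-1$ and $2j$ of a fixed ranking. Suppose that a vote with cutoff $k$ splits at least $s\ge2$ pairs. At most one pair straddles the cutoff. So the vote omits $h$ of the true top $k$ alternatives and contains $h$ others, where $2h\ge s-1$. In particular, it omits a true position $i\le k$ and contains a true position $i'>k$ with $i'-i\ge 2h-1\ge s-2$. By (2), this has probability at most $\sum_{u\ge s-2}u\phi^u$. Hence, every moment of the number $X$ of pairs split by an agent is bounded independently of $m$ and of the cutoffs.

For a non-adaptive protocol, select $r$ of the $t$ pairs uniformly at random. An agent splits all of them with probability $\mathbb E\binom Xr/\binom tr=O(m^{-r})$. By Lemma 1, for some selection the two parity populations yield profiles at total variation distance $O(n/m^r)$. So $n=\Omega(m^r)$.

For the first bound, we argue as for reading noisy bits [Feige *et al.*, 1994]. Take the single ground truth $\sigma_x$, with $x$ uniform in $\{0,1\}^t$. Define the *pattern* of an opinion as the list of the sets of positions occupied by the pairs. The members of each pair are adjacent in $\sigma_x$. So the distance of an opinion from $\sigma_x$ is a function of its pattern plus the number of pairs that it orders differently from $\sigma_x$. Hence, the pattern is independent of $x$ and, given the pattern, the pairs are reversed independently with probability $\phi/(1+\phi)$.

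Reveal all patterns to the protocol. Beyond the pattern, the votes taken from an opinion reveal exactly the orders of the pairs that they split. Let $N_j$ be the total number of such readings of pair $j$, and let $N=\sum_jN_j$. Then $\mathbb E[N]=O(n)$. The posterior distribution of $x$ is a product, in which the odds for either value of $x_j$ are at most $\phi^{-N_j}$. By convexity, the conditional probability of success is at most
$$\prod_j\left(1-\phi^{N_j}/2\right)\le\exp\left(-\tfrac t2\,\phi^{N/t}\right).$$
Since $N\le2\mathbb E[N]$ with probability at least $1/2$, success requires $\frac t2\phi^{2\mathbb E[N]/t}\le\ln6$. Thus, $n=\Omega(m\log m)$. ∎

## 4 Logarithmically Many Approval Votes Have Near-Linear Sample Complexity

We now show that the threshold of Theorem 2 is exact. A *marginal of order $s$* of a population $f$ is a probability $\Pr_{\sigma\sim f}[\sigma(b_i)=p_i\text{ for all }i\in[s]]$, for distinct alternatives $b_i$ and distinct positions $p_i$. The plan is to cancel the noise, so that each marginal of order at most $d$ can be estimated from a number of agents that does not grow with $m$. We then assemble the ground truths from marginals.

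We work in the group algebra of $\mathrm{Sym}([m])$, which consists of formal real combinations of permutations, multiplied by composition. The norm $\|\cdot\|$ is the sum of the absolute values of the coefficients. It is submultiplicative, and it is multiplicative on elements with non-negative coefficients. For an interval $I=(i,j]$ of positions, let
$$P_I=\sum_{w\in\mathrm{Sym}(I)}\phi^{\mathrm{inv}(w)}w,$$
with $P_\emptyset=1$. Elements that act on disjoint intervals commute.

For a partition $\alpha$ of $I$ into intervals, let $P_\alpha=\prod_{J\in\alpha}P_J$. Let $R_\alpha$ be the sum of $\phi^{\mathrm{inv}(u)}u$ over the $u\in\mathrm{Sym}(I)$ that are increasing on every block of $\alpha$. Each $w\in\mathrm{Sym}(I)$ factors uniquely as $uv$, with such a $u$ and a block-preserving $v$, and the inversions add up. Hence,
$$P_I=R_\alpha P_\alpha.\tag{3}$$

When $\alpha$ has two blocks, $R_\alpha$ describes the noise of one approval vote. The next lemma says that this noise can be undone at constant cost. The invertibility of $P_I$ is due to Bożejko and Speicher [1991] and Zagier [1992], and the cancellation below is a variant of an identity of Solomon [1966]. Kumar *et al.* [2026] give a closely related estimate for operators on $q$-Fock space. We prove the version that we need.

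**Lemma 2.** *Every $P_I$ is invertible. There is a constant $C_0=C_0(\phi)$ such that $\|R_\alpha\|\le C_0$ and $\|R_\alpha^{-1}\|\le C_0$ whenever $\alpha$ has two blocks.*

*Proof.* By translation, let $I=(0,\ell]$. For $0\le j\le\ell$, let $U_j$ be the sum of $\phi^{\mathrm{inv}(u)}u$ over the $u$ that increase on $(0,\ell-j]$ and decrease on $(\ell-j,\ell]$. Such a $u$ is unimodal. A unimodal $u$ with its peak at position $i$ occurs exactly for $\ell-j\in\{i-1,i\}$. So $\sum_j(-1)^jU_j=0$.

We prove invertibility by induction on $\ell$, the case $\ell=1$ being trivial. Let $w_J$ be the reversal of the interval $J$ and, when $P_J$ is invertible, let
$$D_J=(-1)^{|J|-1}\phi^{\binom{|J|}2}P_J^{-1}w_J.$$
For $0<j<\ell$, equation (3) gives $(-1)^{j-1}U_j=P_IP_{(0,\ell-j]}^{-1}D_{(\ell-j,\ell]}$. Therefore,
$$1+(-1)^\ell\phi^{\binom\ell2}w_I=P_I\sum_{j=1}^{\ell-1}P_{(0,\ell-j]}^{-1}D_{(\ell-j,\ell]}.\tag{4}$$
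For $\ell\ge2$, the left side has an inverse of norm at most $1/(1-\phi)$. So $P_I$ is invertible, and $x_\ell=\|P_I^{-1}\|$ satisfies $x_1=1$ and $x_\ell\le(1-\phi)^{-1}\sum_{j=1}^{\ell-1}x_jx_{\ell-j}$. Comparison with the Catalan recurrence gives $x_\ell\le(4/(1-\phi))^\ell$.

Multiplying (4) on the left by $P_I^{-1}$ gives $P_I^{-1}=\sum_{j=1}^{\ell}P_{(0,\ell-j]}^{-1}D_{(\ell-j,\ell]}$. By iteration, $P_I^{-1}$ is the sum of $\prod_{J\in\beta}D_J$ over all partitions $\beta$ of $I$ into intervals.

Let $\alpha=\{(0,k],(k,\ell]\}$. Grouping the partitions $\beta$ by the block, if any, that contains both $k$ and $k+1$, we get
$$P_I^{-1}=P_\alpha^{-1}+\sum_{i=1}^k\sum_{j=1}^{\ell-k}P_{(0,k-i]}^{-1}P_{(k+j,\ell]}^{-1}D_{(k-i,k+j]}.$$
By (3), $P_{(0,k]}P_{(0,k-i]}^{-1}$ has non-negative coefficients, so its norm is $Z_k/Z_{k-i}\le(1-\phi)^{-i}$. Likewise, $\|P_{(k,\ell]}P_{(k+j,\ell]}^{-1}\|\le(1-\phi)^{-j}$. Writing $s=i+j$, we obtain
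$$\|R_\alpha^{-1}\|=\|P_\alpha P_I^{-1}\|\le1+\sum_{s\ge2}s\,\phi^{\binom s2}\left(\frac4{(1-\phi)^2}\right)^s<\infty.$$
Finally, $\|R_\alpha\|=Z_\ell/(Z_kZ_{\ell-k})\le\prod_{l\ge1}(1-\phi^l)^{-1}$. ∎

**Lemma 3.** *There is a constant $C=C(\phi)\ge1$ with the following property, for both repeated and nested Mallows votes. For every tuple $p$ of $s\le d$ distinct positions, there are coefficients $g_p(k)$, indexed by the cutoffs $k\in\{0,\dots,m\}^s$, such that $\sum_k|g_p(k)|\le C^s$ and*
$$\mathbb I\{\sigma(b_i)=p_i\ \forall i\in[s]\}=\sum_kg_p(k)\Pr[b_i\in A_i\ \forall i\in[s]\mid\sigma,k]\tag{5}$$
*for all rankings $\sigma$ and all distinct alternatives $b_1,\dots,b_s$.*

*Proof.* Consider nested votes first, and let $P=P_{(0,m]}$. Permutations act on functions of $s$ distinct positions by $(wh)(q)=h(w^{-1}q)$, preserving the $\ell_1$ norm. Since $\mathrm{inv}(\rho^{-1})=\mathrm{inv}(\rho)$, we have $\mathbb E[h(\rho q)]=(Ph)(q)/Z_m$.

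Let $\alpha$ be obtained by cutting $[m]$ just before and just after every $p_i$, and let $\delta_p$ be the indicator of $p$. Block-preserving permutations fix $p$, so $P_\alpha\delta_p=\|P_\alpha\|\delta_p$. Define
$$h=\|R_\alpha\|\,P^{-1}P_\alpha\delta_p.$$
As $\|R_\alpha\|\|P_\alpha\|=Z_m$, we get $Ph/Z_m=\delta_p$. In other words, $\mathbb E[h(\pi(b_1),\dots,\pi(b_s))]$ equals the left side of (5).

The linear map that inverts every permutation preserves norms, reverses products, and fixes $P$ and $P_\alpha$. So $\|P^{-1}P_\alpha\|=\|P_\alpha P^{-1}\|=\|R_\alpha^{-1}\|$. Applying (3) one cut at a time writes $R_\alpha$ as a product of at most $2s$ two-block elements. Lemma 2 now gives $\|h\|_1\le C_0^{4s}$.

To obtain (5), write $h$ as a combination of point indicators and substitute
$$\mathbb I\{\pi(b_i)=q_i\}=\mathbb I\{b_i\in\mathrm{top}_{q_i}(\pi)\}-\mathbb I\{b_i\in\mathrm{top}_{q_i-1}(\pi)\}.$$
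This gives $C=2C_0^4$. For repeated votes, multiply $s$ copies of the identity for $s=1$. ∎

We also need a partial identification lemma in the style of Wigderson and Yehudayoff [2012]. A *condition* on a string prescribes the symbol at one coordinate.

**Lemma 4.** *Let $F$ be a set of at most $K$ strings of equal length. On $F$, the indicator of each $\tau\in F$ is a signed sum of at most $K^{\lfloor\log_2K\rfloor}$ conjunctions, each having at most $\lfloor\log_2K\rfloor$ conditions.*

*Proof.* We use induction on $K$. For $K=1$, take the empty conjunction. Otherwise, let $\tau^*$ be a string with a most frequent symbol at every coordinate. Every $\tau\in F\setminus\{\tau^*\}$ satisfies a condition that holds for at most $\lfloor K/2\rfloor$ strings of $F$. Multiply this condition by the representation of $\tau$ among those strings. If $\tau^*\in F$, its indicator is $1$ minus all the others. This step adds one condition and multiplies the number of terms by at most $K$. ∎

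The protocol below extends partial solutions one step at a time, as in [Dvir *et al.*, 2012; Mao and Wu, 2022].

**Theorem 4.** *Let $K<2^d$ and $r=\lfloor\log_2K\rfloor+1$. With repeated or nested Mallows votes, an adaptive protocol learns every $(K,\gamma)$-population using*
$$2^{O(r^2)}\,\gamma^{-2}\,m\ln(m/\epsilon)$$
*agents. With independent uniformly random cutoffs, $2^{O(r^2)}\gamma^{-2}m^r\ln(m/\epsilon)$ agents suffice. The hidden constants depend only on $\phi$.*

*Proof.* Note that $r\le d$. Let $M=2^{r^2}$ and $\eta=\gamma/(3M)$. View rankings as strings of alternatives. Suppose that we know the set $F_t$ of length-$t$ prefixes of the ground truths, starting from the empty prefix. For $\tau\in F_t$ and $b\in A$, multiply the representation of $\tau$ from Lemma 4 by $\mathbb I\{\sigma(b)=t+1\}$, drop contradictory terms, and take expectations.

This expresses the total weight of the prefix $\tau b$ as a signed sum of at most $M$ marginals of order at most $r$. If each marginal is known within $\eta$, the weight is known within $\gamma/3$. It is either $0$ or at least $\gamma$, so we obtain $F_{t+1}$. After $m$ steps, we have learned $f$.

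The adaptive protocol estimates the marginals when they are needed. For a tuple $p$ of positions, it gives fresh agents cutoffs $k$ drawn with probability proportional to $|g_p(k)|$. By (5),
$$\|g_p\|_1\cdot\mathrm{sign}(g_p(k))\cdot\mathbb I\{b_i\in A_i\ \forall i\}$$
is an unbiased estimate of the marginal, with absolute value at most $C^r$. The same agents serve every choice of $b$. In total, there are at most $mKM$ tuples of positions and $m^2KM$ marginals. By the Hoeffding inequality and the union bound, $O(C^{2r}\eta^{-2}\ln(mKM/\epsilon))$ agents per tuple suffice.

With uniformly random cutoffs, use instead the unbiased estimate $(m+1)^sg_p(k)\,\mathbb I\{b_i\in A_i\ \forall i\}$, where $k$ consists of the first $s$ cutoffs. Its absolute value and its second moment are both at most $(m+1)^rC^{2r}$. By the Bernstein inequality, $O((m+1)^rC^{2r}\eta^{-2}r\ln(m/\epsilon))$ agents give all marginals of order at most $r$ within $\eta$ simultaneously. ∎

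For fixed $K$, both protocols run in polynomial time, since the function $h$ of Lemma 3 is the unique solution of a linear system with at most $m^r$ unknowns.

## 5 Noisy Approval Votes Identify Factorially Many Ground Truths

Theorems 1 and 4 leave open the range $2^d\le K<(d+2)!/2$. Marginals of order $d$ cannot handle it, since they are equal for the two parity populations on $d+1$ pairs. We show that the ground truths can nevertheless be learned throughout this range.

The idea is that a noisy vote has two uses. It can *fix* the position of one alternative, as in Section 4. By the product form (1), it can instead *exclude* one position for every alternative at once. If some alternative takes many positions among the candidate rankings, fixing it discards a large fraction of them. If none does, a few rounds of exclusion leave a single candidate. This trade-off meets the bound of Theorem 1 exactly.

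**Lemma 5.** *Let $d\ge0$ and $B\subseteq A$, and let $F$ be a non-empty set of fewer than $(d+2)!$ maps from $B$ to $[m]$. There are $\tau\in F$, alternatives $b_1,\dots,b_s\in B$ with $0\le s\le d$, and a set $E\subseteq B\times[m]$ with $|E|<|F|$, such that:*

1. *every alternative appears in at most $d-s$ pairs of $E$, and $q\ne\tau(a)$ for all $(a,q)\in E$;*
2. *every $\sigma\in F\setminus\{\tau\}$ has $\sigma(b_i)\ne\tau(b_i)$ for some $i$, or $\sigma(a)=q$ for some $(a,q)\in E$.*

*Proof.* We use induction on $d$. Suppose first that every alternative takes at most $d+1$ positions in $F$. This always holds for $d=0$, since then $|F|=1$. Take any $\tau\in F$ and $s=0$. For each other $\sigma\in F$, put in $E$ one pair $(a,\sigma(a))$ with $\sigma(a)\ne\tau(a)$. Each alternative appears in at most $d$ distinct pairs.

Otherwise, some alternative $b$ takes at least $d+2$ positions. The maps that give $b$ the least frequent of these positions form a non-empty set of size less than $(d+1)!$. Apply the induction hypothesis to this set with $d-1$, and add $b$ to the list of fixed alternatives. ∎

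**Theorem 5.** *Let $K<(d+2)!/2$. There is a constant $c=c(K,d)$ such that, for every $\phi\in(0,1)$, a non-adaptive protocol learns every $(K,\gamma)$-population from the repeated Mallows votes of*
$$\left(\frac2{(1-\phi)\phi^m}\right)^c\gamma^{-2}\,m^d\ln(m/\epsilon)$$
*agents. In particular, the dependence on $m$ is $\exp(O(m))$ for fixed $\phi$, and polynomial for $\phi=1-1/m$.*

*Proof.* For $t\in[m]$, a *$t$-vote* is a vote whose cutoff $k$ is drawn with probability proportional to $\phi^{-tk}e_k$. By (1), it equals $S$ with probability proportional to $\prod_{a\in S}\phi^{\sigma(a)-t}$. So the alternatives are approved independently, as in the model of Rasch [1960]. Alternative $a$ is omitted with probability $u_t(\sigma(a))$, where
$$u_t(q)=\frac{\phi^t}{\phi^t+\phi^q}.$$

Let $N=2K$. A *probe* is a function
$$Q(\sigma)=\prod_{i=1}^d\prod_{a\in B_i}u_{t_i}(\sigma(a)),$$
where $t_i\in[m]$ and each $B_i$ is a set of at most $N$ alternatives. It is the probability that, for every $i$, an independent $t_i$-vote omits all of $B_i$. Assign $O(\eta^{-2}Nd\ln(m/\epsilon))$ agents to each tuple $(t_1,\dots,t_d)$, where $\eta$ is chosen below. By the Hoeffding inequality, with probability at least $1-\epsilon$ we know the expectation of every probe within $\eta$. We assume that this event holds.

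*Isolating one ranking.* Let $F$ be a non-empty set of at most $N$ maps from $B\subseteq A$ to $[m]$, and take $\tau,b_1,\dots,b_s,E$ from Lemma 5. We construct a combination $H$ of probes inside $B$ that equals $1$ at $\tau$ and $0$ on the rest of $F$. By its *cost*, we mean the sum of the absolute values of its coefficients.

Fix $i\le s$, and let $V$ be the set of positions of $b_i$ in $F$. By the Cauchy determinant formula,
$$\det\big(u_t(q)\big)_{t,q\in V}=2^{-|V|}\prod_{t<q\text{ in }V}\left(\frac{\phi^t-\phi^q}{\phi^t+\phi^q}\right)^2\ge\left(\frac{1-\phi}2\right)^{N^2}.$$
All entries lie in $[0,1]$. So Cramer's rule gives a combination $h_i$ of the functions $u_t$, $t\in V$, that equals the indicator of $\tau(b_i)$ on $V$ and has cost at most $N!\,(2/(1-\phi))^{N^2}$. Define
$$H(\sigma)=\prod_{i=1}^sh_i(\sigma(b_i))\prod_{(a,q)\in E}\frac{u_1(\sigma(a))-u_1(q)}{u_1(\tau(a))-u_1(q)}.$$

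By Lemma 5, $H$ has the required values on $F$. Every term in its expansion is a multiple of a probe. Indeed, the first product uses $s$ votes. In the second product, each alternative appears at most $d-s$ times, so its factors can be distributed among the other $d-s$ votes. Each denominator has absolute value at least $(1-\phi)\phi^m/4$. Hence, the cost of $H$ is at most
$$L=\left(N!\left(\frac2{1-\phi}\right)^{N^2}\right)^d\left(\frac8{(1-\phi)\phi^m}\right)^N.$$
In particular, $|H|\le L$ everywhere.

*Stability.* Consider two distributions, each on at most $K$ maps from $B$ to $[m]$, that both match the estimates of all probes inside $B$ within $\eta$. Let $g$ be their difference. Applying the construction repeatedly, order the support of $g$ as $\tau_1,\tau_2,\dots$ so that some $H_j$ of cost at most $L$ equals $1$ at $\tau_j$ and $0$ at all later maps. Since $|\sum_\sigma g(\sigma)H_j(\sigma)|\le2\eta L$, we have
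$$|g(\tau_j)|\le2\eta L+L\sum_{i<j}|g(\tau_i)|.$$
By induction, $2\eta+\sum_{i\le j}|g(\tau_i)|\le2\eta(1+L)^j$. We choose $\eta=\gamma/(6(1+L)^N)$, so that $|g|\le\gamma/3$ everywhere. This choice gives the stated number of agents.

*Decoding.* Add the alternatives to $B$ one at a time, maintaining the restrictions of the ground truths to $B$. At each step, try every set of at most $K$ extensions of the current restrictions. For each set, use linear programming to look for weights that are at least $\gamma$, sum to $1$, and match all probes inside $B$ within $\eta$. The restriction of $f$ is a solution. By stability, every solution has the same support as this restriction, and its weights are correct within $\gamma/3$. When $B=A$, we have learned $f$. ∎

For fixed $K$ and $d$, the decoding solves polynomially many linear programs, each with polynomially many constraints.

Nested votes do not have the product form. We transfer the result to them by showing that a signed noise model would have it, and that identifiability is a generic property.

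**Theorem 6.** *Fix $m$, and let $K<(d+2)!/2$. For all noise models outside a set of measure zero in the probability simplex, every $(K,\gamma)$-population can be learned from the nested votes of finitely many agents.*

*Proof.* For $c:A\to\{0,\dots,d\}$, let $I_c(\pi)$ be $1$ if $\pi$ lists the alternatives in non-increasing order of $c$, and $0$ otherwise. These are exactly the indicators of the possible outcomes of $d$ nested votes, with $c$ counting approvals. Given $\sigma$ and the corresponding cutoffs, outcome $c$ has probability $(T_\nu I_c)(\sigma)$, where
$$(T_\nu g)(\sigma)=\sum_\rho\nu(\rho)g(\rho\circ\sigma).$$

Let $V_d$ be the span of the functions $I_c$. For $z\in(0,1)$, let $W_d$ be the span of the functions $Y_c(\sigma)=\prod_az^{c(a)\sigma(a)}$. Thus, $W_d$ consists of the polynomials of degree at most $d$ in each of the variables $z^{\sigma(a)}$. We use this notation for every $d\ge0$.

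*Interpolation.* Let $F$ be a non-empty set of fewer than $(d+2)!$ rankings. With the notation of Lemma 5, consider
$$\prod_{i=1}^s\ \prod_{a\ne b_i}\left(z^{\sigma(a)}-z^{\tau(b_i)}\right)\cdot\prod_{(a,q)\in E}\left(z^{\sigma(a)}-z^q\right).$$
This function belongs to $W_d$. The product over $a\ne b_i$ is non-zero exactly when $\sigma(b_i)=\tau(b_i)$. So, on $F$, the function is non-zero only at $\tau$. Removing $\tau$ and repeating gives a triangular system. Hence, the restrictions of $W_d$ to $F$ include all real functions on $F$.

*Dimensions.* Fix an alphabetical order on $A$, and let $N_d$ be the number of rankings that, read as strings, have at most $d$ descents. For such a ranking, choose $c$ constant on each ascending run and decreasing from run to run. The ranking is then the lexicographically first one with $I_c=1$. These functions $I_c$ are therefore linearly independent, and $\dim V_d\ge N_d$. This is the descent construction of Garsia and Stanton [1984].

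By the rearrangement inequality, $Y_c/\max Y_c$ tends to $I_c$ as $z\to0$. So the orthogonal projection $\Pi_d$ onto $W_d$ satisfies $\Pi_dI_c\to I_c$. Fix $z$ so small that $\Pi_j$ is injective on $V_j$ for all $j\le\max\{d,m\}$. Then $\dim W_j\ge\dim V_j\ge N_j$ for these $j$.

We claim that $\dim W_d\le N_d$. For $d\ge m-1$, this holds because $N_d=m!$. Otherwise, let $g\in W_d$ and $h\in W_{m-2-d}$. Every monomial of $gh$ has $m$ exponents in $\{0,\dots,m-2\}$, so two of them are equal. Hence, $\sum_\sigma\mathrm{sgn}(\sigma)g(\sigma)h(\sigma)=0$. This bilinear form is non-degenerate, and so
$$\dim W_d\le m!-\dim W_{m-2-d}\le m!-N_{m-2-d}=N_d.$$
The last equality follows by reversing rankings. Consequently, $\Pi_d$ maps $V_d$ onto $W_d$.

*Genericity.* The space $W_d$ is invariant under renaming the alternatives. So the $(\sigma,\pi)$ entry of $\Pi_d$ depends only on $\pi\circ\sigma^{-1}$. That is, $\Pi_d=T_{\nu_0}$ for some real function $\nu_0$, which may take negative values.

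For a set $F$ of at most $2K$ rankings, consider the matrix $\big((T_\nu I_c)(\sigma)\big)_{\sigma\in F,\,c}$. By the two previous steps, it has full row rank at $\nu=\nu_0$. So one of its maximal minors is a non-zero homogeneous polynomial in $\nu$. Such a polynomial vanishes only on a subset of the simplex of measure zero.

There are finitely many sets $F$, so all these matrices have full row rank for almost every $\nu$. For such a $\nu$, take $F$ to be the union of the supports of two populations. Their weights differ by at most a constant times the largest difference between their outcome probabilities, and the constant can be chosen uniformly over $F$. It therefore suffices to estimate all outcome probabilities accurately and to return a $(K,\gamma)$-population that matches them. ∎

## 6 Discussion

Lemma 3 places no bound on the number of ground truths, so it also tells us what can be learned about an arbitrary electorate. With one Mallows approval vote per agent, polynomially many agents suffice to estimate the marginals of order one, and hence all positional scores of the ground truths. With two votes, or three grades, they suffice to estimate all majority margins.

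The second vote is needed to find a Condorcet winner. Consider the profiles
$$\{abc,\ bac,\ abc,\ bca,\ cab\}\quad\text{and}\quad\{abc,\ bac,\ bac,\ acb,\ cba\}.$$
Their Condorcet winners are $a$ and $b$, respectively. By the proof of Theorem 1, a random member's single approval vote has the same distribution in both, under every noise model and for every cutoff.

Several questions remain. Theorem 6 does not say whether the Mallows model belongs to its exceptional set. So, for nested Mallows votes with $d\ge2$ and $2^d\le K<(d+2)!/2$, we have shown that exponentially many agents are necessary, but not that finitely many suffice. Our protocols also assume that the noise model is known and common to all agents. Do the thresholds move when the groups have different, unknown noise parameters? Finally, the bound of Theorem 4 is quasi-polynomial in $K$, and we do not know whether it can be made polynomial with $O(\log K)$ votes per agent.
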